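# Lower Bounds on the Envy of Efficient Allocations under the Latin Square Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Latin square allocation problem of Kawase, Roy, and Sanpui, $n$ agents with additive valuations share the cells of an $n\times n$ array, and no agent may hold two cells in one row or column. We ask how much envy Pareto optimality can force in this model. Our lower bounds on envy hold for both partial and complete allocations and need only two *active* agents, that is, agents with nonzero valuations.

For binary valuations and partial allocations, the least $k$ for which a Pareto optimal allocation that is envy-free up to $k$ goods (EF$k$) always exists is exactly $\lfloor\sqrt n\rfloor$. For general valuations it is $\Theta(n)$ in both settings. Moreover, for every $\alpha>3/4$ and all large $n$, even $\alpha$-approximate envy-freeness up to $\Omega(n)$ goods is incompatible with Pareto optimality relaxed by a small constant factor. The constant $3/4$ is optimal for two active agents. For any number of active agents and partial allocations, every factor below $1/2$ is attainable up to a constant number of goods.

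Finally, deciding whether a complete allocation exists that is envy-free, equitable, or proportional up to one good is strongly NP-complete, even for identical valuations. This answers a question of Kawase, Roy, and Sanpui.

## 1 Introduction

A central fact in the fair division of indivisible goods is that fairness and efficiency are compatible. With additive valuations and no constraints, some allocation is both Pareto optimal (PO) and envy-free up to one good (EF1) [4]. Schedules and rotations restrict the bundles that an agent can receive, and it is natural to ask how much of this guarantee survives.

Kawase, Roy, and Sanpui [10] introduced the *Latin square allocation* (LSA) problem as a model of such rotations. There are $n$ agents, $n$ items, and $n$ rounds, and the goods are the item–round pairs. An agent receives at most one item in each round and never receives an item twice. They gave approximation and parameterized algorithms for maximizing welfare, and proved that finding a PO allocation is NP-hard. They also gave an instance of order two with no complete EF1 allocation, and asked for the complexity of deciding whether such an allocation exists.

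These results leave room for a positive theorem: an efficient allocation might always be envy-free up to a few goods, or up to a factor close to one. We show that no such theorem holds, regardless of running time.

Figure 1 shows a small case. Agent 1 can reach utility $3$ only by holding the first two or the last two diagonal cells. Agent 2 can do so only by holding the first and third, or the second and fourth. Hence every PO allocation gives one of them the whole diagonal and leaves the other with utility $2$.

| | round 1 | round 2 | round 3 | round 4 |
|---|:-:|:-:|:-:|:-:|
| item 1 | 1, 2 | 1 | 2 | |
| item 2 | | 1, 2 | | 2 |
| item 3 | | | 1, 2 | 1 |
| item 4 | | | | 1, 2 |

*Figure 1. Each cell lists the agents who value it at $1$. All other values are $0$.*

### 1.1 Related Work

A bundle in the LSA problem is a bipartite matching, that is, a common independent set of two partition matroids. Under a single matroid constraint, several positive results are known. For binary valuations, EF1 and PO are compatible [1]. For two agents under a partition matroid, PO is compatible with envy-freeness up to one good and one chore [13]. For any number of agents, maximizing Nash welfare gives $1/2$-EF1 and PO [6, 14]. Wang, Chen, and Nong [14] also proved the factor $1/4$ for arbitrary independence systems, which include partial LSA. Their examples showing that $1/2$ and $1/4$ are tight concern the Nash welfare rule, whereas our lower bounds apply to every PO allocation.

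The closest negative results are recent. Equbal et al. [7] show that EF1 and PO can be incompatible for two additive agents under a conflict graph. For non-additive valuations without constraints, Mackenzie and Suzuki [11] show that EF1 is incompatible with exact and with approximate Pareto optimality. Chandramouleeswaran and Nimbhorkar [5] construct, for every $k$, two coverage valuations with exactly two PO allocations, neither of which is EF$k$. Our binary example likewise has two Pareto optimal utility vectors. Our valuations are additive and the constraint is fixed, and we obtain bounds that are tight in the size of a bundle.

Two ingredients have earlier counterparts. Letting two agents demand crossing lines of a grid is a familiar device in integrality gap examples (see, e.g., [8]). Combining two matchings along pieces of alternating paths is a standard idea in budgeted matching (see, e.g., [2]).

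### 1.2 Our Results

In Section 3, we treat binary valuations. Pareto optimality can force envy of $\lfloor\sqrt n\rfloor$ goods in both the partial and the complete setting. In the partial setting it never forces more (Theorem 1).

In Section 4, we prove the main lower bound (Theorem 2). If $\alpha(1-3\kappa/2)>3/4$, then for some constant $\beta<1$ and all large $n$, there is an instance in which no allocation is both $\beta$-PO and $\alpha$-envy-free up to $\kappa n$ goods. In particular, Pareto optimality can force envy of $(1/6-o(1))n$ goods. This is optimal up to a constant factor, because a bundle has at most $n$ goods.

In Section 5, we show that $3/4$ is the exact threshold for two active agents in both settings (Theorem 3). For partial allocations and any number of active agents, the threshold lies between $1/2$ and $3/4$ (Theorems 2 and 4).

In Section 6, we prove that deciding the existence of a complete EF1, EQ1, or PROP1 allocation is strongly NP-complete for identical valuations (Theorem 5).

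## 2 Preliminaries

### 2.1 Model

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The agents are $[n]$ and the *cells* are $[n]\times[n]$, where rows are items and columns are rounds. A *matching* is a set of cells with no two in the same row or column. It is *perfect* if it has $n$ cells. We also view cells as edges of the complete bipartite graph between rows and columns.

A *partial allocation* $A=(A_1,\dots,A_n)$ consists of pairwise disjoint matchings. It is *complete* if they are all perfect. Agent $i$ has a nonnegative additive valuation $v_i$ on the cells, and is *active* if $v_i$ is not identically zero. Our constructions use rational values, which can be scaled to integers.

Let $v_i^{-k}(S)$ be the value of $S$ to agent $i$ after its $k$ most valuable cells are removed, with $v_i^{-k}(S)=0$ if $|S|\le k$. For $\alpha,\beta\in(0,1]$, an allocation $A$ is

- *$\alpha$-EF$k$* if $v_i(A_i)\ge\alpha\, v_i^{-k}(A_j)$ for all agents $i,j$;
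- *$\beta$-PO* if no allocation $B$ satisfies $\beta\, v_i(B_i)\ge v_i(A_i)$ for all $i$, with at least one inequality strict;
- *EQ1* if $v_i(A_i)\ge v_j^{-1}(A_j)$ for all $i,j$;
- *PROP1* if $v_i(A_i)+\max_{c\notin A_i}v_i(c)\ge v_i([n]\times[n])/n$ for all $i$.

We omit $\alpha$ and $\beta$ when they equal $1$. Every PO allocation is $\beta$-PO. In the *partial setting*, $A$ and $B$ range over partial allocations. In the *complete setting*, they range over complete allocations.

### 2.2 Extending Allocations

**Lemma 1.** *Let $W_1,W_2$ be disjoint matchings that are either both perfect or both of size at most $n-2$. Then there is a complete allocation $A$ with $W_1\subseteq A_1$ and $W_2\subseteq A_2$.*

*Proof.* If both are perfect, the remaining cells form a regular bipartite graph, which splits into perfect matchings by König's theorem. For the other case, note that for $r\ge2$ an $r\times r$ array contains a perfect matching avoiding any given matching. Hence we can extend $W_1$ to a perfect matching that avoids $W_2$, and then extend $W_2$ to a perfect matching that avoids the enlarged $W_1$. ∎

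We also use the following consequence of Ryser's theorem.

**Lemma 2** ([12]; see [10, Lemma 4]). *A partial allocation whose cells lie in $r$ rows and $r'$ columns, with $r+r'\le n$, extends to a complete allocation.*

## 3 Binary Valuations

In this section all values are $0$ or $1$, and $d=\lfloor\sqrt n\rfloor$. We first generalize Figure 1 and then prove a matching upper bound.

**Lemma 3.** *There is a binary instance with two active agents in which, in either setting, no PO allocation is EF$(d-1)$.*

*Proof.* Label $d^2$ of the indices in $[n]$ by the pairs $(x,y)\in[d]^2$, using the same labels for rows and columns. Define the matchings

$$
\begin{aligned}
D&=\{((x,y),(x,y)): x,y\in[d]\},\\
P_1&=\{((x,y),(x,y+1)): x\in[d],\ y\in[d-1]\},\\
P_2&=\{((x,y),(x+1,y)): x\in[d-1],\ y\in[d]\}.
\end{aligned}
$$

Agent $i\in\{1,2\}$ values exactly the cells of $D\cup P_i$.

The graph $D\cup P_1$ consists of $d$ disjoint paths with $2d-1$ edges, one for each $x$. The only matching of size $d$ in path $x$ is $\{((x,y),(x,y)):y\in[d]\}$. Thus, if agent 1 has utility greater than $d^2-d$, she holds all cells of $D$ with some fixed $x$. Likewise, if agent 2 has utility greater than $d^2-d$, she holds all cells of $D$ with some fixed $y$. These two sets intersect, so one of the agents has utility at most $d^2-d$. Each agent has utility at most $d^2$, with equality only if she holds $D$.

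The utility pair $(d^2,d^2-d)$ is attained by a complete allocation. Indeed, regard the cells of $P_2$ as arcs on $[n]$. They form disjoint directed paths, which can be joined with the isolated vertices into one directed Hamilton cycle. This cycle is a perfect matching disjoint from the main diagonal. Give it to agent 2, give the diagonal to agent 1, and apply Lemma 1. By symmetry, $(d^2-d,d^2)$ is also attained.

Every PO allocation therefore has one of these two utility pairs. The agent with utility $d^2-d$ values $d^2$ cells in the other's bundle, so the allocation is not EF$(d-1)$. ∎

**Lemma 4.** *Every binary instance has a partial allocation that is PO and EF$d$.*

*Proof.* Take a leximin partial allocation $A$, that is, one whose utility vector, sorted increasingly, is lexicographically largest. It is PO. Discard every cell that its holder values at $0$, so that $v_i(A_i)=|A_i|$ for all $i$.

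Suppose that agent $i$ values the cells of a set $S\subseteq A_j$ with $|S|=|A_i|+t$ and $t\ge d+1$. At least $t$ components of $A_i\cup S$ are paths with one more cell from $S$ than from $A_i$. One of them has at most $n/t<t$ cells of $S$.

Give these cells to agent $i$ in place of her own cells on that path. Her utility becomes $|A_i|+1$, and agent $j$ keeps utility at least $|S|-(t-1)=|A_i|+1$. The smaller of their two utilities has increased, and no other utility has changed. This contradicts the choice of $A$. ∎

Lemmas 3 and 4 give the following theorem.

**Theorem 1.** *In the partial setting, every binary instance of order $n$ has an allocation that is PO and EF$k$ if and only if $k\ge\lfloor\sqrt n\rfloor$. In the complete setting, $k\ge\lfloor\sqrt n\rfloor$ is necessary.*

## 4 A Linear Lower Bound for General Valuations

In this section, we build an instance from many copies of a small block. A block can be divided in three ways that give the two agents nearly the same utilities. One division is fair, and the other two create envy in opposite directions. We link the blocks along an expander by cells of small value. The links make it wasteful to use the fair division often or to mix the other two, so the envy adds up over almost all blocks.

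### 4.1 Construction

We use the following form of the existence of expanders. There is a constant $h>0$ such that, for all large $m$, some permutations $\pi_1,\pi_2$ of $[m]$ satisfy

$$
|\pi_1(S)\setminus S|+|\pi_2(S)\setminus S|\ \ge\ h\min\{|S|,\,m-|S|\}\qquad(S\subseteq[m]).\tag{1}
$$

Indeed, for all large $m$ there are $4$-regular graphs on $m$ vertices whose edge expansion is bounded away from zero [3]. Split such a graph into two $2$-factors by Petersen's theorem, and orient their cycles to get $\pi_1,\pi_2$. The left side of (1) is then half the number of edges leaving $S$.

Fix rationals $s\in(1/2,1)$ and $0<\delta\le\tau\le1/2$, and put $z=1+s+\tau$. Let $m=\lfloor(n-2)/3\rfloor$. Choose $m$ *blocks*, which are $3\times3$ subarrays sharing no row or column. Table 1 names six cells of each block and gives their values to agents 1 and 2.

| | column 1 | column 2 | column 3 |
|---|:-:|:-:|:-:|
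| row 1 | $a:(1,s)$ | $b:(s,1)$ | |
| row 2 | $p:(1,0)$ | $q:(0,1)$ | $o:(1+\delta,1+\delta)$ |
| row 3 | | | $e:(\tau,\tau)$ |

*Table 1. One block.*

In addition, for each block $g$, agent $i\in\{1,2\}$ has value $\tau$ for the two cells that lie in row 3 of block $g$ and in columns 1 and 2 of block $\pi_i(g)$. These are her *link cells*. All other values are zero. The description is symmetric under exchanging the two agents, the first two columns of every block, and $\pi_1$ with $\pi_2$.

**Lemma 5.** *For each $t\in\{0,\dots,m\}$, some complete allocation gives agents 1 and 2 the utilities*

$$
U_1(t)=(z+\delta)m+(1-s)t,\qquad U_2(t)=zm-st .
$$

*The same holds with the agents exchanged.*

*Proof.* In $t$ blocks, give $\{a,o\}$ to agent 1 and $\{b,p,e\}$ to agent 2. In the other blocks, give $\{b,o\}$ to agent 1 and $\{a,q,e\}$ to agent 2. Agent 1 has one unused column in each block, and it is column 1 or 2. In row 3 of block $g$, give her the link cell in the unused column of block $\pi_1(g)$.

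The utilities are as claimed, and both matchings cover all rows and columns of the blocks. Since $n-3m\ge2$, we can extend them to disjoint perfect matchings and apply Lemma 1. ∎

### 4.2 Analysis

Fix a partial allocation $A$, and write $u_i=v_i(A_i)$. We call $a,b,p,q,o$ the *main cells*. Let $x_g$ and $y_g$ be the utilities of agents 1 and 2 from the main cells of block $g$. Each agent gains at most $\tau$ from the third row of a block.

An agent *controls* a block if she holds $o$ and one of $a,b$. We also distinguish three types of blocks by the main cells held.

| type | agent 1 | agent 2 | $(x_g,y_g)$ |
|:-:|:-:|:-:|:-:|
| 0 | $b,p$ | $a,q$ | $(1+s,\ 1+s)$ |
| 1 | $b,o$ | $a,q$ | $(1+s+\delta,\ 1+s)$ |
| 2 | $b,p$ | $a,o$ | $(1+s,\ 1+s+\delta)$ |

Agent $i$ controls every block of type $i$. A block of none of these types is *irregular*.

**Lemma 6.** *Every block $g$ satisfies the following inequalities.*

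1. *$x_g\le2+\delta$, with slack at least $1-s$ unless agent 1 controls $g$.*
2. *$sx_g+(1-s)y_g\le1+s+s\delta$, with slack at least $(2s-1)\delta$ unless agent 1 controls $g$.*
3. *$x_g+y_g\le2+2s+\delta$, with slack at least $2s-1$ if $g$ is irregular.*

*Proof.* The only pairs of positively valued main cells that agent 1 can hold are $\{a,o\}$, $\{b,o\}$, and $\{b,p\}$. Their values are $2+\delta$, $1+s+\delta$, and $1+s$. For agent 2, the pairs with these values are $\{b,o\}$, $\{a,o\}$, and $\{a,q\}$. An agent without such a pair gets $1+\delta$ if she holds $o$, and at most $1$ otherwise. This proves part 1.

The best pair of each agent meets all three pairs of the other. Hence, if one agent holds her best pair, the other gets at most $1$.

For part 2, there are three cases.

- If agent 1 controls $g$, then $(x_g,y_g)$ is at most $(2+\delta,1)$ or $(1+s+\delta,1+s)$ coordinatewise. Both pairs give equality.
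- If she holds $o$ without controlling $g$, then $(x_g,y_g)\le(1+\delta,1+s)$. The slack is at least $s^2\ge2s-1$.
- If she does not hold $o$, then $(x_g,y_g)$ is at most $(1+s,1+s+\delta)$ or $(1,2+\delta)$. These pairs have slack $(2s-1)\delta$ and $(2s-1)(1+\delta)$.

For part 3, the three types satisfy the bound, and they are exactly the cases in which both agents hold a pair. In an irregular block, $x_g+y_g\le3+\delta$ if some agent holds her best pair, and $x_g+y_g\le2+s+\delta$ otherwise. ∎

Call $A$ *$\varepsilon$-efficient* if no complete allocation gives each agent $i\in\{1,2\}$ utility at least $u_i+\varepsilon m$.

**Lemma 7.** *Given $s$, $\tau$, and $\zeta>0$, there are a rational $\delta\in(0,\tau]$ and an $\varepsilon>0$ with the following property. For all large $m$ and every $\varepsilon$-efficient partial allocation, one agent controls at least $(1-\zeta)m$ blocks.*

*Proof.* Put $\rho=3\delta/\min\{2s-1,\tau\}$, and choose $\delta$ so small that $(4/h+2)\rho\le\zeta$. Then choose

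$$
0<\varepsilon\le\min\{\delta,\ (1-s)\zeta,\ (2s-1)\delta\zeta/2\},
$$

and assume $m\ge1/\varepsilon$.

*Case 1: some agent has utility at least $(z+\delta-\varepsilon)m$.* By symmetry, let it be agent 1. Let $c$ be the number of blocks that she does not control.

If $u_1+\varepsilon m>U_1(m)=(2+\delta+\tau)m$, then Lemma 6(1) gives $(1-s)c\le\varepsilon m$, so $c\le\zeta m$.

Otherwise, take the least $t$ with $U_1(t)\ge u_1+\varepsilon m$. Since $U_1(0)\le u_1+\varepsilon m$, we have $U_1(t)\le u_1+\varepsilon m+1$. By $\varepsilon$-efficiency, $U_2(t)<u_2+\varepsilon m$. As $sU_1(t)+(1-s)U_2(t)=(z+s\delta)m$, it follows that

$$
su_1+(1-s)u_2\ \ge\ (z+s\delta)m-\varepsilon m-1 .
$$

By Lemma 6(2), the left side is at most $(z+s\delta)m-(2s-1)\delta c$. Hence $(2s-1)\delta c\le2\varepsilon m$, and again $c\le\zeta m$.

*Case 2: both utilities are less than $(z+\delta-\varepsilon)m$.* Comparing $A$ with the two allocations of Lemma 5 for $t=0$ gives $u_1,u_2>(z-\varepsilon)m$.

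Let $S_0,S_1,S_2$ be the sets of blocks of types $0,1,2$, and let $r$ be the number of irregular blocks. Let $f$ be the number of pairs $(i,g)\in\{1,2\}\times[m]$ such that agent $i$ gains nothing from row 3 of block $g$. By Lemma 6(3),

$$
2(z-\varepsilon)m\ \le\ u_1+u_2\ \le\ (2z+\delta)m-(2s-1)r-\tau f .
$$

Therefore $r+f\le\rho m$.

We next bound $|S_0|$. In the third rows, the two agents together hold $2m-f$ cells that they value. At most $m$ of these are cells $e$, and the rest are link cells. An agent holds at most one of her link cells in the columns of a given block, since both lie in one row. She holds none if her main cells occupy columns 1 and 2 of that block. Thus

$$
2m-f\ \le\ m+|S_1|+|S_2|+2r\ =\ 2m-|S_0|+r .
$$

So $|S_0|\le r+f$, and $|S_0|+r\le2\rho m$.

Suppose that $g\in S_1$ and $\pi_1(g)\in S_2$. Agent 1 cannot hold $e$ in block $g$, because she holds $o$ there. She cannot hold her link cells in that row, because she holds $b$ and $p$ in block $\pi_1(g)$. Hence $(1,g)$ is counted by $f$. Symmetrically, $(2,g)$ is counted whenever $g\in S_2$ and $\pi_2(g)\in S_1$.

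The permutation $\pi_2$ moves as many elements out of $S_1$ as into it. Consequently,

$$
|\pi_1(S_1)\setminus S_1|+|\pi_2(S_1)\setminus S_1|\ \le\ f+2(|S_0|+r)\ \le\ 3f+4r\ \le\ 4\rho m .
$$

By (1), either $|S_1|\ge(1-4\rho/h)m$ or $|S_1|\le4\rho m/h$. In the latter case, $|S_2|\ge(1-4\rho/h-2\rho)m$. In both cases one agent controls at least $(1-\zeta)m$ blocks. ∎

**Theorem 2.** *Let $\alpha\in(0,1]$ and $\kappa\ge0$ satisfy $\alpha(1-3\kappa/2)>3/4$. There is a $\beta<1$ such that, for all large $n$, some instance of order $n$ with two active agents has no allocation that is both $\beta$-PO and $\alpha$-EF$\lfloor\kappa n\rfloor$. This holds in both the partial and the complete setting.*

*Proof.* By assumption, $\kappa<1/6$ and there is a rational $s\in(1/2,1)$ with

$$
\Delta:=\alpha(2-3\kappa)-(1+s)>0 .
$$

Choose a rational $\tau=\zeta\in(0,\Delta/12]$, take $\delta$ and $\varepsilon$ from Lemma 7, and set $\beta=1-\varepsilon/4$.

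Let $A$ be $\beta$-PO in either setting. No utility exceeds $3m$. So if a complete allocation $B$ had $v_i(B_i)\ge u_i+\varepsilon m$ for $i=1,2$, it would have $\beta v_i(B_i)>u_i$ for $i=1,2$. The other agents always have utility zero, so this is impossible. Hence $A$ is $\varepsilon$-efficient. By Lemma 7 and symmetry, we may assume that agent 1 controls at least $(1-\zeta)m$ blocks.

Let $w_g$ be the value to agent 2 of the main cells that agent 1 holds in block $g$. If agent 1 holds $\{b,o\}$, then $w_g\ge2$ and $y_g\le1+s$. If she holds $\{a,o\}$, then $w_g\ge1+s$ and $y_g\le1$. Since $s\ge\alpha(1-s)$, both cases give

$$
\alpha w_g-y_g\ \ge\ 2\alpha-1-s .
$$

In any other block, this inequality fails by at most $4$.

Let $k=\lfloor\kappa n\rfloor\le3\kappa m+4$. Every cell is worth at most $1+\delta$, so

$$
\begin{aligned}
\alpha\,v_2^{-k}(A_1)-u_2
&\ \ge\ (2\alpha-1-s-4\zeta-\tau)m-\alpha(1+\delta)(3\kappa m+4)\\
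&\ \ge\ (\Delta-4\zeta-2\tau)m-6\ \ge\ \Delta m/2-6 .
\end{aligned}
$$

This is positive for large $n$, so $A$ is not $\alpha$-EF$k$. ∎

Every allocation is EF$n$. Taking $\alpha=1$ in Theorem 2 therefore gives the following.

**Corollary 1.** *In either setting, the least $k$ such that every instance of order $n$ has a PO and EF$k$ allocation lies between $(1/6-o(1))n$ and $n$.*

## 5 Tightness of the Approximation Factor

In this section, we show that the constant $3/4$ cannot be lowered with two active agents. The tool is a lemma that lets an agent move part of the way toward another bundle at a proportional cost.

**Lemma 8.** *Let $X,Y$ be disjoint matchings and $v,w$ nonnegative additive valuations. Let $\theta\in(0,1]$, and let $\ell,k$ be positive integers with $k\ge3\ell/\theta$. Then there is a matching $W\subseteq X\cup Y$ such that*

$$
v(W)\ge(1-\theta-1/\ell)\,v(X)+\theta\,v^{-k}(Y)
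\qquad\text{and}\qquad
w(W\cap Y)\le\theta\,w(Y).
$$

*Proof.* If $|Y|\le k$, take $W=X$. Otherwise, let $\mu$ be the $k$th largest $v$-value of a cell of $Y$, and let $\bar v$ be $v$ with each cell's value capped at $\mu$. Then $\bar v(Y)=k\mu+v^{-k}(Y)$.

Each component of $X\cup Y$ is an alternating path or cycle. Along each component, divide its $X$-cells into consecutive groups of size $\ell$, with fewer than $\ell$ left over. Delete a cell of least $v$-value from each group. The remaining set $X'\subseteq X$ has $v(X')\ge(1-1/\ell)v(X)$. Each component $K$ of $X'\cup Y$ has at most $3(\ell-1)$ cells of $X'$, and hence at most $3\ell$ cells of $Y$.

Put $g_K=\bar v(K\cap Y)-v(K\cap X')$, so that $g_K\le3\ell\mu$. Consider the linear program

$$
\max\ \sum_K g_Kt_K\quad\text{subject to}\quad\sum_K w(K\cap Y)\,t_K\le\theta\,w(Y),\quad 0\le t_K\le1 .
$$

The point with all $t_K=\theta$ is feasible, and an optimal vertex has at most one fractional coordinate. Rounding that coordinate down keeps feasibility and loses at most $3\ell\mu\le\theta k\mu$.

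Let $W$ use $K\cap Y$ where the rounded $t_K$ is $1$, and $K\cap X'$ elsewhere. Then $w(W\cap Y)\le\theta w(Y)$, and

$$
v(W)\ \ge\ v(X')+\theta\bigl(\bar v(Y)-v(X')\bigr)-\theta k\mu\ =\ (1-\theta)v(X')+\theta\,v^{-k}(Y).
$$

The claim follows from the bound on $v(X')$. ∎

**Theorem 3.** *For every $\alpha\in(0,3/4)$ there is a $k$, independent of $n$, such that every instance with at most two active agents has a PO and $\alpha$-EF$k$ allocation. This holds in both the partial and the complete setting.*

*Proof.* Write $1/\alpha=1+\gamma$. Then $\gamma>1/3$, which is equivalent to $2\sqrt{\gamma(1+\gamma)}-\gamma>1$. Choose $\eta\in(0,1/8]$ with

$$
2\sqrt{(\gamma-\eta)(1+\gamma)}-\gamma-2\eta>1+\eta.\tag{2}
$$

Set $\ell=\lceil6/\eta\rceil$ and $k=\lceil3\ell/\eta\rceil$, so that $k\ge24/\eta$. We may assume that $n>k$, since otherwise every allocation is EF$k$. We may also assume that agents $3,\dots,n$ are inactive.

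In a PO allocation, nobody envies an inactive agent, because exchanging their bundles would be a Pareto improvement. Call agent $i\in\{1,2\}$ *upset* in $A$ if $v_i^{-k}(A_{3-i})>(1+\gamma)v_i(A_i)$. Suppose for a contradiction that every PO allocation has an upset agent.

List the PO utility pairs in increasing order of the first coordinate, and pick one allocation for each. In the first allocation, agent 2 has her largest possible utility and is not upset, so agent 1 is upset. In the last, agent 1 is not upset. Hence there are consecutive allocations $A,B$ such that agent 1 is upset in $A$ and agent 2 is upset in $B$. Put

$$
x_1=v_1(A_1)<y_1=v_1(B_1),\qquad x_2=v_2(B_2)<y_2=v_2(A_2).
$$

Since $A$ and $B$ are consecutive, no allocation gives more than $x_i$ to both agents $i=1,2$. It follows that

$$
\text{no disjoint matchings } W_1,W_2 \text{ have } v_i(W_i)>(1+\eta/6)x_i \text{ for both } i=1,2.\tag{3}
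$$

Indeed, trimming each $W_i$ to at most $n-2$ cells by removing its least valuable cells loses a fraction at most $2/n\le\eta/12$ of its value. Lemma 1 then applies, and $(1+\eta/6)(1-\eta/12)\ge1$.

*The two utility pairs are close.* Apply Lemma 8 with $X=A_1$, $Y=A_2$, $v=v_1$, $w=v_2$, and $\theta=\eta$. Since agent 1 is upset in $A$,

$$
v_1(W)>(1+\eta\gamma-1/\ell)x_1\ge(1+\eta/6)x_1,\qquad v_2(A_2\setminus W)\ge(1-\eta)y_2 .
$$

By (3), $(1-\eta)y_2\le(1+\eta/6)x_2$, and so $y_2\le(1+2\eta)x_2$. Symmetrically, $y_1\le(1+2\eta)x_1$. In particular $x_1,x_2>0$, and we rescale the two valuations so that $x_1=x_2=1$.

*Both agents can gain.* Let $O=A_2\cap B_1$ be the intersection of the two envied bundles. By symmetry, assume that $v_1(O)\ge v_2(O)=:\omega$. Note that $\omega\le y_2\le1+2\eta$.

Let $X=A_1\setminus B_1$. The sets $A_1\cap B_1$ and $O$ are disjoint subsets of $B_1$, so

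$$
1\ \ge\ v_1(X)\ \ge\ 1-\bigl(y_1-v_1(O)\bigr)\ \ge\ \omega-2\eta .
$$

Put $\theta=1$ if $\omega\le\gamma-\eta$, and $\theta=(\gamma-\eta)/\omega$ otherwise. Then $\theta\ge1/6\ge\eta$. Apply Lemma 8 to $X$ and $Y=A_2$, with $v=v_1$ and $w(S)=v_2(S\cap B_1)$. Since $X$ avoids $B_1$ and agent 2 is upset in $B$, the resulting matching $W$ satisfies

$$
v_2(B_1\setminus W)\ >\ 1+\gamma-\theta\omega\ \ge\ 1+\eta .
$$

If $\theta=1$, then $v_1(W)\ge1+\gamma-1/\ell>1+\eta$. Otherwise, the AM–GM inequality and (2) give

$$
\begin{aligned}
v_1(W)&\ \ge\ (1-\theta)\omega+\theta(1+\gamma)-3\eta\\
&\ =\ \omega+\frac{(\gamma-\eta)(1+\gamma)}{\omega}-\gamma-2\eta\ >\ 1+\eta .
\end{aligned}
$$

The matchings $W$ and $B_1\setminus W$ contradict (3). ∎

Lemma 8 also gives a guarantee for any number of active agents. It raises the factor $1/4$ of [14] toward $1/2$ for partial LSA, at the cost of removing more than one good.

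**Theorem 4.** *For every $\alpha\in(0,1/2)$ there is a $k$, independent of $n$, such that every instance has a PO and $\alpha$-EF$k$ allocation in the partial setting.*

*Proof.* Write $1/\alpha=1+\gamma$, so that $\gamma>1$. Choose $\theta\in(0,1)$ and $\ell$ with $(1+\theta\gamma-1/\ell)(1-\theta)>1$, and put $k=\lceil3\ell/\theta\rceil$. Let $A$ maximize the number of agents with positive utility and, subject to that, the product of their utilities. This is the maximum Nash welfare rule [4], and $A$ is PO.

Suppose that $v_i^{-k}(A_j)>(1+\gamma)v_i(A_i)$. Lemma 8 gives a matching $W\subseteq A_i\cup A_j$ with

$$
v_i(W)>(1+\theta\gamma-1/\ell)\,v_i(A_i),\qquad v_j(A_j\setminus W)\ge(1-\theta)\,v_j(A_j).
$$

Give $W$ to agent $i$ and $A_j\setminus W$ to agent $j$. If $v_i(A_i)=0$, this increases the number of agents with positive utility. Otherwise, it keeps that set of agents and increases the product. Both outcomes contradict the choice of $A$. ∎

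## 6 NP-hardness

For identical valuations, all complete allocations have the same total utility, so each is PO in the complete setting. Kawase, Roy, and Sanpui [10, Theorem 8] proved NP-completeness in this case for the exact fairness notions and their "up to any good" versions. In this section, we settle the three "up to one good" versions.

**Theorem 5.** *For each of EF1, EQ1, and PROP1, deciding whether a complete allocation with that property exists is strongly NP-complete, even when the valuations are identical.*

*Proof.* Membership in NP is clear. We reduce from the strongly NP-complete problem 3-Partition [9]. Its input is a list of integers $c_1,\dots,c_{3m}\in(T/4,T/2)$ with sum $mT$. The question is whether they can be split into $m$ groups of sum $T$.

Let $n=8m$, and let $\lambda\in\{5,6\}$ be fixed below. The common valuation is as follows.

- The $m$ *central* cells $(1,1),\dots,(1,m)$ have value $\lambda T$.
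- Every other cell in row 1 or in columns $1,\dots,m$ has value $7T$.
- For $t\in[3m]$, the *number cell* $(m+t,m+t)$ has value $c_t$.
- All remaining cells have value $0$.

In a complete allocation, the central cells go to $m$ distinct agents, whom we also call central. Let $\sigma_i$ be the total value of the number cells of agent $i$. Each agent has one cell in row 1 and one in each column. Her utility is therefore

$$
7(m-1)T+\lambda T+\sigma_i\ \text{ if she is central},\qquad 7(m+1)T+\sigma_i\ \text{ otherwise}.
$$

Call the allocation *balanced* if $\sigma_i\ge T$ for every central agent. Since the number cells have total value $mT$, this forces $\sigma_i=T$ for the central agents and $\sigma_i=0$ for the others. So a balanced allocation yields a solution of 3-Partition.

Conversely, given a solution, assign one central cell and one group of number cells to each of $m$ agents. This uses $3m+1$ rows and $4m$ columns, so by Lemma 2 it extends to a balanced complete allocation. It remains to choose $\lambda$ so that the fair allocations are exactly the balanced ones.

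For EF1 and EQ1, which coincide for identical valuations, take $\lambda=6$. A central agent has utility $7mT-T+\sigma_i$. The bundle of a noncentral agent is worth at least $7mT$ after its best cell is removed. Hence every EF1 allocation is balanced. In a balanced allocation, central agents have utility $7mT$. The others have utility $7(m+1)T$ and hold a cell of value $7T$. So it is EF1.

For PROP1, take $\lambda=5$. The proportional share is

$$
\frac{7T\bigl((n-m)+m(n-1)\bigr)+5mT+mT}{n}=7mT+6T .
$$

The best cell outside any bundle has value $7T$. Noncentral agents always satisfy PROP1. A central agent does so if and only if $7mT+5T+\sigma_i\ge7mT+6T$, that is, $\sigma_i\ge T$.

All values are polynomially bounded in $m$ and $T$, which proves strong NP-hardness. ∎

## 7 Concluding Remarks and Future Work

Under the Latin square constraint, Pareto optimality can force envy amounting to a constant fraction of a bundle, and a small relaxation of efficiency does not remove it. We determined the exact number of goods for binary valuations in the partial setting, the order of that number for general valuations in both settings, and the exact multiplicative threshold for two active agents.

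Three questions remain. First, with many active agents, the threshold lies in $[1/2,3/4]$ for partial allocations, and we have proved no positive guarantee for complete allocations. Second, we do not know whether $O(\sqrt n)$ goods suffice for binary valuations in the complete setting, where an exchange between two agents may disturb the others. Third, the coefficient of $n$ in Corollary 1 is undetermined.
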